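\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dist}{\mathrm{dist}}

\title{Prescribing the Low-Distortion Embedding Dimensions of Submanifolds of $\mathbb{R}^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\cM \subset \R^n$ be a compact smooth submanifold with its chordal metric, and let $\epsilon_m$ be the least distortion with which any map, linear or not, embeds $\cM$ into $\R^m$. This note asks how $\epsilon_m$ can depend on $m$. The main result is that every sequence $1>\epsilon_3>\dots>\epsilon_{n-1}>0$ occurs, already among three-dimensional balls. In particular, an arbitrarily small change in the allowed distortion can move the embedding dimension from $3$ to $n$. For Lipschitz graphs in Hilbert space every nonincreasing sequence occurs, with coordinate projections being exactly optimal among all maps into all normed spaces of the same dimension. Both results rest on a linearization theorem, which extracts a linear map defined on all of $\R^n$ from nonlinear embeddings of three-dimensional graphs.
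\end{abstract}

\section{Introduction}

Let $0\le\epsilon<1$, and write $|\cdot|$ for the Euclidean norm. A map $f$ from a set $T\subset\R^n$ to $\R^m$ is an \emph{$\epsilon$-distortion embedding} if
$$(1-\epsilon)|p-q|\le |f(p)-f(q)|\le(1+\epsilon)|p-q|\qquad\text{for all }p,q\in T.$$
We use the same term when $T$ lies in the Hilbert space $\ell_2$, or when the target is a normed space. The least $m$ for which such a map into $\R^m$ exists is the $\epsilon$-distortion embedding dimension of $T$. For finite sets of a given size, its worst case is now known up to constants \cite{JL,LN,Jain}. For submanifolds, random matrices give upper bounds in terms of dimension, volume, and reach \cite{EW,IST2}. Iwen, Schmidt, and Tavakoli \cite{IST} proved lower bounds for submanifolds that apply to nonlinear maps as well. They did so by estimating the right-hand side of the following inequality.

\begin{theorem}[Theorem 7 in \cite{IST}]\label{thm:IST}
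If a bounded set $T\subset\R^n$ with at least two points has an $\epsilon$-distortion embedding into $\R^m$, then
$$m\ge C\left(\frac{1-\epsilon}{1+\epsilon}\right)^2\frac{w^2(T)}{\mathrm{diam}^2(T)},$$
where $w(T)$ is the Gaussian width of $T$ and $C>0$ is a universal constant.
\end{theorem}

This bound varies by at most a factor of $9$ as $\epsilon$ ranges over $(0,1/2]$. The random matrix bounds also change by only a bounded factor when $\epsilon$ is halved. It is natural to ask whether the true embedding dimension of an individual manifold is stable in the same way. If $\cM$ embeds into $\R^m$ with distortion $\epsilon$, can distortion $\epsilon/2$ be reached in a dimension that depends only on $m$ and $\epsilon$? More generally, which tradeoffs between dimension and distortion can a single manifold have?

We show that the first question has a negative answer, and that from dimension three onward the tradeoff can be prescribed.

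\subsection{The Main Results and Some Examples}

We regard $\R^3\subset\R^4\subset\dots\subset\ell_2$ in the usual way, and denote by $P_m$ the projection onto the first $m$ coordinates.

\begin{theorem}[Main Result]\label{thm:main}
Let $3\le k<n$, and let $\cN$ be a compact smooth submanifold of $\R^k$ of positive dimension, possibly with boundary. Fix $\eta>0$ and numbers
$$1>\epsilon_k>\epsilon_{k+1}>\dots>\epsilon_{n-1}>0.$$
There is a smooth submanifold $\cM\subset\R^n$, diffeomorphic to $\cN$, such that for every $k\le m<n$:
\begin{enumerate}
\item $\cM$ has an $\epsilon$-distortion embedding into $\R^m$ if and only if $\epsilon\ge\epsilon_m$.
\item A multiple of $P_m$ embeds $\cM$ with distortion at most $\epsilon_m+\eta$.
\end{enumerate}
If $\cN$ is the closed unit ball of $\R^k$, then $\cM$ can be taken to be a graph over $\cN$, with diameter $2$ and with volume within $\eta$ of that of $\cN$.
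\end{theorem}

For Lipschitz graphs we can allow ties, infinite sequences, and arbitrary norms on the target. The projections then become exactly optimal.

\begin{theorem}\label{thm:lip}
Let $k\ge3$ and $1>\epsilon_k\ge\epsilon_{k+1}\ge\dots\ge0$. There is a set $\Gamma\subset\ell_2$, the graph of a Lipschitz function on $[0,1]^k$, such that for every $m\ge k$:
\begin{enumerate}
\item The map $(1+\epsilon_m)P_m$ is an $\epsilon_m$-distortion embedding of $\Gamma$.
\item If $\epsilon<\epsilon_m$, then $\Gamma$ has no $\epsilon$-distortion embedding into any $m$-dimensional normed space.
\end{enumerate}
If $\epsilon_n=0$ for some $n$, then $\Gamma\subset\R^n$.
\end{theorem}

The least distortion of a set cannot increase with the target dimension. Theorem~\ref{thm:lip} says that, from dimension three onward, this is the only restriction.

\begin{example}[A Ball Whose Embedding Dimension Jumps from $3$ to $n$]\label{ex:ball}
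Let $\cN$ be the unit ball of $\R^3$, and choose all of $\epsilon_3>\dots>\epsilon_{n-1}$ in the interval $(0.0099,0.01)$. For each $n$ we obtain a smooth three-dimensional ball in $\R^n$ whose embedding dimension is $3$ at $\epsilon=0.01$ and $n$ at $\epsilon=0.0099$. Its volume and diameter are bounded independently of $n$. Taking $\cN$ to be a circle or a sphere in $\R^3$ gives closed curves and surfaces with the same jump.
\end{example}

\begin{example}[Slow Improvement and No Improvement]\label{ex:slow}
Theorem~\ref{thm:lip} with $k=3$ and $\epsilon_m=1/\log m$ gives a bi-Lipschitz copy of a cube whose embedding dimension is exactly $\lceil e^{1/\epsilon}\rceil$ for every $\epsilon\in(0,1)$. The constant sequence $\epsilon_m=0.01$ gives a copy of a cube that embeds into $\R^3$ with distortion $0.01$, and into no finite-dimensional normed space with smaller distortion.
\end{example}

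\subsection{A Discussion of Theorems~\ref{thm:IST}, \ref{thm:main}, and~\ref{thm:lip}}

Apply Theorem~\ref{thm:IST} to the balls of Example~\ref{ex:ball} with $m=3$ and $\epsilon=0.01$. It follows that, for these balls, the right-hand side in that theorem is less than $4$ for every $\epsilon$. Their true embedding dimension is $n$ once $\epsilon\le0.0099$. Similarly, their volumes, diameters, covering numbers at each scale, and doubling constants are all bounded independently of $n$. None of these quantities can therefore replace the reach in the upper bounds of \cite{EW,IST2}, even if nonlinear maps are allowed. On the other hand, Theorem~\ref{thm:lip} gives exact instances of a theme of \cite{IST}: on these graphs nonlinear maps gain nothing over linear ones.

The closest earlier work concerns the question of Lang and Plaut \cite{LP}, who asked whether every doubling subset of $\ell_2$ has a bi-Lipschitz embedding into some $\R^m$. Gottlieb and Krauthgamer \cite{GK} raised the variant with distortion close to zero, and proved it for snowflaked metrics. The Lang--Plaut question was recently answered in the negative by OpenAI \cite{OAI}. The counterexample has infinitely many sheets over a base plane and has no finite-dimensional bi-Lipschitz embedding at all. It thus leaves open whether an embedding that does exist can be improved. Example~\ref{ex:slow} shows that the variant in \cite{GK} fails even for sets that are nearly isometric to a cube.

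Our proof shares two ingredients with \cite{OAI}, where they appeared first. One is to maximize the lengths of two derivative columns in succession. The other is to transport vectors along crossing strips of very different widths. The underlying principle, that bending a maximally stretched segment forces further stretching, goes back to \cite{Laakso,LP}; see also \cite{BGN}.

Two further ingredients are needed here. First, a graph has only one sheet, so there is no base sheet with which a displaced piece can be compared. We use convex sets of mean derivatives in its place. Second, the packing argument of \cite{OAI} needs an ambient dimension exponential in the target dimension. We replace it with a majority vote construction in three directions. This produces a linear map, which is what determines both the dimension and the distortion exactly.

We do not know whether Theorems~\ref{thm:main} and~\ref{thm:lip} hold for $k=2$. Also, the proof uses compactness and gives no explicit lower bound on the reach of $\cM$.

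\subsection{An Outline of the Proof of Theorem~\ref{thm:main}}

Suppose that all three-dimensional graphs of slope at most $L$ in $\R^n$ embed into one finite-dimensional space with the same constants. In Section~\ref{sec:mean} we show that the embeddings can be chosen so that their derivatives on flat parts of the graph are nearly extremal (Theorem~\ref{thm:extremal}). In Section~\ref{sec:graphs} we apply this to a graph whose flat parts are interlaced systems of beams. Extremality makes the embedding nearly affine on each system, with a common linear part. This leads to a linear map on $\R^n$ (Theorem~\ref{thm:linear}), whose kernel gives a sharp lower bound (Theorem~\ref{thm:sharp}). In Section~\ref{sec:proof} we place one such graph for each target dimension side by side.

\section{General Constraints on Embeddings of Graphs via Mean Derivatives}\label{sec:mean}

Fix $n\ge4$, $L>0$, $0<a\le b$, and a finite-dimensional real normed space $(Y,\|\cdot\|)$. Write $\R^n=\R^3\times\R^{n-3}$ and $Q=[0,1]^3$. All cubes have sides parallel to the axes.

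We use two classical facts about Lipschitz maps between Euclidean spaces. By Kirszbraun's theorem they extend from any subset with the same Lipschitz constant, and by Rademacher's theorem they are differentiable almost everywhere \cite[2.10.43 and 3.1.6]{Federer}.

We also use the following \emph{gluing principle}. Suppose that an $L$-Lipschitz function is changed on a family of disjoint open cubes, and that the new function is $L$-Lipschitz on the closure of each cube. Then the new function is $L$-Lipschitz. To see this, split a segment where it leaves the cube containing its first endpoint, if any, and where it enters the cube containing its second.

\begin{definition}[Patterns and Realizations]
A \emph{pattern} is an $L$-Lipschitz function $u:\R^3\to\R^{n-3}$ that vanishes outside $(0,1)^3$. A \emph{realization} of $u$ is a map $F:Q\to Y$ such that, for all $x,x'\in Q$,
$$a\,\big|(x-x',u(x)-u(x'))\big|\le\|F(x)-F(x')\|\le b\,\big|(x-x',u(x)-u(x'))\big|.$$
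\end{definition}

In this section we assume the following.
\begin{equation}\label{eq:H}
\text{Every pattern has a realization.}\tag{H}
\end{equation}

Fix an inner product on $Y$ whose norm satisfies $|y|\le\|y\|/(b\sqrt{1+L^2})$. Every realization is $1$-Lipschitz for this norm. We identify a linear map $A:\R^3\to Y$ with its columns $(A_1,A_2,A_3)$, and measure the distance between such maps by $\max_i|A_i-B_i|$. Set
$$\cB:=\{A:\ |A_1|,|A_2|,|A_3|\le1\},\qquad \pi A:=(A_1,A_2),\qquad \Delta(F):=\int_Q DF.$$
Thus $\Delta(F)\in\cB$ for every realization $F$.

Suppose that patterns $u_j$ converge uniformly to $u$ and that $F_j$ realizes $u_j$. By the Arzel\`a--Ascoli theorem, a subsequence of $F_j-F_j(0)$ converges uniformly to a realization of $u$. Along this subsequence the mean of $DF_j$ over each subcube of $Q$ converges too, because it is an integral of boundary values.

\begin{definition}[Forced Sets]
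A compact convex set $\cK\subset\cB$ is \emph{forced} if, for every $\eta>0$, there is a pattern all of whose realizations satisfy $\dist(\Delta(F),\cK)<\eta$.
\end{definition}

The set $\cB$ is forced. Forced sets are nonempty by \eqref{eq:H}, the distance to the empty set being infinite. A compact convex subset of $\cB$ is forced whenever each of its neighborhoods contains a forced set.

The next lemma lets us impose a forced set pointwise on the flat parts of a pattern.

\begin{lemma}\label{lem:insert}
Let $u$ be a pattern that is locally constant on disjoint open sets $U_1,U_2\subset(0,1)^3$, and let $\cK_1,\cK_2$ be forced. Let $\mathcal F$ be the set of realizations $F$ of $u$ such that $DF\in\cK_s$ almost everywhere on $U_s$ for $s=1,2$. Then $\mathrm{conv}\{\Delta(F):F\in\mathcal F\}$ is forced.
\end{lemma}

\begin{proof}
By convexity and Lebesgue differentiation, $DF\in\cK_s$ almost everywhere on $U_s$ if and only if the mean of $DF$ over each closed dyadic cube in $U_s$ lies in $\cK_s$. This condition is preserved by uniform limits. Hence $\{\Delta(F):F\in\mathcal F\}$ is compact, and so is its convex hull $\mathcal C$.

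For $j\ge1$, choose a pattern $\sigma_{s,j}$ all of whose realizations have mean derivative within $1/j$ of $\cK_s$. On each closed dyadic cube $c+2^{-j}Q\subset U_s$, add to $u$ the function $2^{-j}\sigma_{s,j}(2^j(x-c))$. Since $u$ is constant on each of these cubes, the gluing principle shows that the result $u_j$ is a pattern. Moreover $u_j\to u$ uniformly, because $|\sigma_{s,j}|\le L$.

If $\mathcal C$ is not forced, there are $\eta>0$ and realizations $F_j$ of $u_j$ with $\dist(\Delta(F_j),\mathcal C)\ge\eta$ for all $j$. For each cube as above, $x\mapsto2^jF_j(c+2^{-j}x)$ realizes $\sigma_{s,j}$. So the mean of $DF_j$ over that cube is within $1/j$ of $\cK_s$. By convexity the same holds for all larger closed dyadic cubes in $U_s$. A subsequential limit $F$ of $F_j-F_j(0)$ therefore belongs to $\mathcal F$. Along that subsequence $\Delta(F_j)\to\Delta(F)\in\mathcal C$, a contradiction.
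\end{proof}

Restrictions on the first two columns can be combined by placing them in alternating horizontal layers.

\begin{lemma}\label{lem:layers}
If $\cK_1$ and $\cK_2$ are forced, then so is $\{A\in\cK_1:\pi A\in\pi\cK_2\}$.
\end{lemma}

\begin{proof}
For $j\ge2$ apply Lemma~\ref{lem:insert} with $u=0$,
$$U_2=(0,1)^2\times\bigcup_{i=0}^{j-1}\Big(\frac ij,\frac ij+\frac1{j^2}\Big),\qquad U_1=(0,1)^3\setminus\overline{U_2}.$$
Let $F\in\mathcal F$. Since $U_2$ has volume $1/j$, we have $\dist(\Delta(F),\cK_1)\le2/j$.

Let $\phi(t)$ be the mean of $(\partial_1F,\partial_2F)$ over $[0,1]^2\times\{t\}$. Its first component is $\int_0^1(F(1,s,t)-F(0,s,t))\,ds$ and its second is similar, so both are $2$-Lipschitz in $t$. For almost every $t$ in the short intervals defining $U_2$ we have $\phi(t)\in\pi\cK_2$. Thus $\dist(\phi(t),\pi\cK_2)\le2/j$ for every $t$. By convexity the same bound holds for $\pi\Delta(F)=\int_0^1\phi$.

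It follows that the compact convex set
$$\{A\in\cB:\ \dist(A,\cK_1)\le2/j,\ \ \dist(\pi A,\pi\cK_2)\le2/j\}$$
contains a forced set. As $j\to\infty$ these sets decrease to the set in the statement, so each neighborhood of the latter contains one of them.
\end{proof}

We can now prove the main theorem of this section. It matters that the constants in it do not depend on the pattern.

\begin{theorem}\label{thm:extremal}
Assume \eqref{eq:H}. There are constants $C_\delta$, $\delta>0$, and $C'_\theta$, $\theta>0$, with the following property. Let $\theta>0$, and let $u$ be a pattern that is locally constant on an open set $U\subset(0,1)^3$. Then there is a random realization $F$ of $u$, with finitely many outcomes, such that $A:=\E\,\Delta(F)$ and $G(x):=F(x)-Ax$ satisfy
\begin{align}
|\partial_1G|^2&\le-2\langle A_1,\partial_1G\rangle,\label{eq:p1}\\
|\partial_2G|^2&\le-2\langle A_2,\partial_2G\rangle+\delta+C_\delta|\partial_1G|^2\qquad\text{for all }\delta>0,\label{eq:p2}\\
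|\partial_3G|^2&\le-2\langle A_3,\partial_3G\rangle+\theta+C'_\theta\big(|\partial_1G|^2+|\partial_2G|^2\big)\label{eq:p3}
\end{align}
almost everywhere on $U$, for each outcome.
\end{theorem}

\begin{proof}
Let $\cH$ be the intersection of the sets $\pi\cK$ over all forced $\cK$. If $\cK,\cK_1,\dots,\cK_j$ are forced, then repeated use of Lemma~\ref{lem:layers} shows that $\cK\cap\pi^{-1}(\pi\cK_1\cap\dots\cap\pi\cK_j)$ is forced. By compactness, each neighborhood of $\cK\cap\pi^{-1}(\cH)$ contains a set of this form. Hence $\cK\cap\pi^{-1}(\cH)$ is forced whenever $\cK$ is. In particular, the compact set $\cH$ is nonempty.

Let $\lambda_1$ be a longest first column of an element of $\cH$. Then let $\lambda_2$ be a longest vector with $(\lambda_1,\lambda_2)\in\cH$. For each forced $\cK$ put
$$r(\cK):=\max\{|B_3|^2:\ B\in\cK,\ \pi B=(\lambda_1,\lambda_2)\}.$$
This is well defined because $\cH\subset\pi\cK$. Let $r_*$ be the infimum of $r(\cK)$ over all forced sets.

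Given $\theta>0$, fix a forced set $\cK_\theta$ with $r(\cK_\theta)<r_*+\theta$. After intersecting it with $\pi^{-1}(\cH)$ we may assume that $\pi\cK_\theta=\cH$. There are then constants $C_\delta$ and $C'_\theta$ such that every $B\in\cK_\theta$ satisfies
\begin{equation}\label{eq:cols}
\begin{aligned}
|B_1|^2&\le|\lambda_1|^2,\\
|B_2|^2&\le|\lambda_2|^2+\delta+C_\delta|B_1-\lambda_1|^2,\\
|B_3|^2&\le r_*+\theta+C'_\theta\big(|B_1-\lambda_1|^2+|B_2-\lambda_2|^2\big).
\end{aligned}
\end{equation}
Indeed, $|B_1-\lambda_1|$ is bounded away from zero on the compact subset of $\cH$ where $|B_2|^2\ge|\lambda_2|^2+\delta$. This gives the second line, with $C_\delta$ independent of $\theta$. The third line follows in the same way, using the compact subset of $\cK_\theta$ where $|B_3|^2\ge r_*+\theta$.

Now apply Lemma~\ref{lem:insert} with $U_1=U$, $\cK_1=\cK_\theta$, and $U_2=\emptyset$. The resulting convex hull is forced, so it contains a map $A$ with
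$$A_1=\lambda_1,\qquad A_2=\lambda_2,\qquad |A_3|^2\ge r_*.$$
Writing $A$ as a finite convex combination gives a random realization $F$ with $\E\,\Delta(F)=A$ and $DF\in\cK_\theta$ almost everywhere on $U$. Finally, substitute \eqref{eq:cols}, with $B=DF$, into the identity
$$|\partial_iG|^2=|\partial_iF|^2-|A_i|^2-2\langle A_i,\partial_iG\rangle.$$
This gives \eqref{eq:p1}--\eqref{eq:p3}.
\end{proof}

Rescaling the domain and the target by the same factor does not change derivatives. Theorem~\ref{thm:extremal} therefore holds, with the same constants, for any cube in place of $Q$. In that case $\Delta(F)$ denotes the mean of $DF$ over the cube.

\section{Lower Bounds for the Distortion of Three-Dimensional Graphs}\label{sec:graphs}

We keep the notation of Section~\ref{sec:mean}. Call $(\xi,v,v')\in\R^3\times\R^{n-3}\times\R^{n-3}$ an \emph{admissible triple} if $0<|v-v'|<L\xi_3$. The next lemma separates the three base variables from the other $n-3$.

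\begin{lemma}\label{lem:majority}
Assume \eqref{eq:H}. Let $\mathcal T$ be a nonempty finite set of admissible triples, and let $S$ be the set of all vectors $v,v'$ occurring in them. For every $\eta>0$ there are $A\in\cB$ and $g:S\to Y$ such that
$$a\,|(\xi,v-v')|-\eta\le\|A\xi+g(v)-g(v')\|\le b\,|(\xi,v-v')|+\eta$$
for all $(\xi,v,v')\in\mathcal T$.
\end{lemma}

\begin{proof}
\emph{Step 1: The pattern.} Consider a closed path in $\R^{n-3}$ that treats the triples of $\mathcal T$ in turn. For the triple $(\xi,v,v')$ it rests at $v'$ for time $\xi_3$, moves straight to $v$ at speed $L$, and rests at $v$ for time $\xi_3$. It then moves at speed $L$ to the starting point for the next triple. Repeating this path gives a periodic $L$-Lipschitz map $\gamma:\R\to\R^{n-3}$. The lemma is unchanged by scaling $\mathcal T$, $g$, and $\eta$, so we may assume that the period is $1$.

For $v\in S$ let $E_v\subset(0,1)$ be the union of the finitely many open intervals during which $\gamma$ rests at $v$. The move from $v'$ to $v$ takes less time than $\xi_3$, so
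\begin{equation}\label{eq:contact}
\text{for each }(\xi,v,v')\in\mathcal T\text{ there is }t\in E_{v'}\text{ with }t+\xi_3\in E_v.
\end{equation}
For $i=1,2,3$ define
$$\Omega^i_v:=\{y\in(0,1)^3:\ y_j\in E_v\text{ for both }j\ne i\}.$$
This is a union of beams in the $i$th direction. Put $\Omega^i:=\bigcup_v\Omega_v^i$ and $\Omega_v:=\bigcup_i\Omega_v^i$. Thus $y\in\Omega_v$ when a majority of the coordinates of $y$ lie in $E_v$.

Let $W_1\ge W_2\ge W_3=1$ be integers, let $W=\mathrm{diag}(W_1,W_2,W_3)$, and let $R$ be a positive multiple of $W_1W_2$. The cube $[0,R]^3$ is tiled by the cells $W(z+Q)$, where $z$ ranges over a finite set $Z\subset\mathbb Z^3$. Define
$$u:=v\quad\text{on }W(z+\Omega_v),\qquad z\in Z,\ v\in S,$$
and let $U$ be the union of these open sets.

Any two majorities of $\{1,2,3\}$ intersect. Hence, for $x,x'\in U$, there is an index $i$ with $u(x)=\gamma(x_i/W_i)$ and $u(x')=\gamma(x'_i/W_i)$. This shows that $u$ is $L$-Lipschitz on $U$. It remains so if we set $u=0$ outside $(-\rho,R+\rho)^3$, where $\rho:=\max_{v\in S}|v|/L$. By Kirszbraun's theorem, $u$ extends to a pattern on the cube $[-\rho,R+\rho]^3$.

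Fix $\theta>0$, and let $F$, $A$, and $G$ be given by Theorem~\ref{thm:extremal} for this pattern. In the rest of the proof $C$ denotes constants that may depend on $\mathcal T$ and $\gamma$, but not on $\theta$, $\delta$, $W$, or $R$.

\medskip
\emph{Step 2: Mean derivatives on the beams.} Choose $z\in Z$ uniformly and independently of $F$, and put $H(y):=G(W(z+y))$ for $y\in Q$. The map $G$ is $2$-Lipschitz in each variable, so $H$ is $2W_j$-Lipschitz in $y_j$. For $j\le i$ set
$$\cE_{ij}:=\frac1{W_j^2}\,\E\int_{\Omega^i}|\partial_jH|^2,\qquad \mu_{ij}:=\frac1{W_j}\left|\E\int_{\Omega^i}\partial_jH\right|.$$
The map $A\in\cB$ is not random, and $\Omega^i$ has volume at most $1$. Integrating \eqref{eq:p1}--\eqref{eq:p3} therefore gives
\begin{equation}\label{eq:energy}
\begin{aligned}
\cE_{i1}&\le2\mu_{i1}&&(i=1,2,3),\\
\cE_{i2}&\le2\mu_{i2}+\delta+C_\delta\,\cE_{i1}&&(i=2,3),\\
\cE_{33}&\le2\mu_{33}+\theta+C'_\theta(\cE_{31}+\cE_{32}).
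\end{aligned}
\end{equation}
We claim that
\begin{equation}\label{eq:means}
\mu_{ii}\le\frac{CW_1}{R},\qquad\text{and}\qquad\mu_{ij}\le C\Big(\sqrt{\cE_{jj}}+\frac{W_i}{W_j}\Big)\quad\text{for }j<i.
\end{equation}

For the first bound, let ${\bf e}_i$ be the $i$th coordinate vector. On the face $x_i=0$ of $[0,R]^3$ define
$$\psi(x):=R^{-1}\,\E\big(G(x+R{\bf e}_i)-G(x)\big).$$
The mean of $\psi$ over this face is the mean of $\E\,\partial_iG$ over $[0,R]^3$. It has norm at most $C/R$, because $|\partial_iG|\le2$ and the mean of $\E\,\partial_iG$ over $[-\rho,R+\rho]^3$ is zero. Also, $\psi$ oscillates by at most $8W_1/R$ on the face of any one cell.

Up to a null set, $\bigcup_zW(z+\Omega^i)$ is a union of segments that cross $[0,R]^3$ in the direction ${\bf e}_i$. Their starting points form a set that meets the face of each cell along $x_i=0$ in the same area. The mean of $\psi$ over this set thus has norm at most $C/R+8W_1/R$. Multiplying this norm by the volume of $\Omega^i$ gives $\mu_{ii}$, which proves the first bound.

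For the second bound, fix $v\in S$ and let $l$ be the index other than $i$ and $j$. Put
$$\phi(t):=\frac1{W_j}\,\E\int_{E_v\times E_v}\partial_jH\big|_{y_i=t}\;dy_j\,dy_l,\qquad 0\le t\le1.$$
The integral in $y_j$ is a signed sum of values of $H$ at the endpoints of the intervals of $E_v$. Hence $\phi$ is $(CW_i/W_j)$-Lipschitz. Since $E_v\times E_v\times E_v\subset\Omega^j$, the Cauchy--Schwarz inequality bounds the norm of the mean of $\phi$ over $E_v$ by $C\sqrt{\cE_{jj}}$. Therefore
$$\frac1{W_j}\left|\E\int_{\Omega_v^i}\partial_jH\right|=\left|\int_0^1\phi\right|\le C\Big(\sqrt{\cE_{jj}}+\frac{W_i}{W_j}\Big).$$
Summing over $v$ completes the proof of \eqref{eq:means}.

\medskip
\emph{Step 3: The choice of parameters.} By \eqref{eq:energy} and \eqref{eq:means}, $\cE_{11}\to0$ as $R\to\infty$ with $W$ fixed. Now fix only $W_2$, and write $\mathrm{Lim}$ for $\limsup_{W_1\to\infty}\limsup_{R\to\infty}$. Since $\delta>0$ is arbitrary, the same inequalities give, in this order,
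$$\mathrm{Lim}\,\cE_{21}=\mathrm{Lim}\,\cE_{31}=0,\qquad \mathrm{Lim}\,\cE_{22}=0,$$
$$\mathrm{Lim}\,\cE_{32}\le\frac C{W_2},\qquad \mathrm{Lim}\,\cE_{33}\le\theta+\frac{CC'_\theta}{W_2}.$$
For every sufficiently large $W_2$ we can thus choose first $W_1$ and then $R$ so that $W_i^2\cE_{ii}\le2\theta$ for $i=1,2,3$. With these parameters, fix an outcome of $(F,z)$ for which
\begin{equation}\label{eq:small}
\sum_{i=1}^3\int_{\Omega^i}|\partial_iH|^2\le6\theta.
\end{equation}

\medskip
\emph{Step 4: $H$ is nearly constant on each $\Omega_v$.} Let $g(v)$ be the mean of $H$ over $E_v\times E_v\times E_v$. Take independent uniformly distributed points $y\in\Omega_v^i$ and $y'\in E_v\times E_v\times E_v$. Replace the coordinates of $y$ by those of $y'$ one at a time, starting with the $i$th. When the $j$th coordinate is replaced, the other two are independent and uniform in $E_v$. The expected norm of the change in $H$ at that step is therefore at most $|E_v|^{-2}\int_{\Omega_v^j}|\partial_jH|$, where $|E_v|$ is the measure of $E_v$. By \eqref{eq:small} this is at most $C\sqrt\theta$. Adding the three steps, averaging over $y'$, and summing over $i$, we obtain
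\begin{equation}\label{eq:const}
\int_{\Omega_v}|H-g(v)|\le C\sqrt\theta\qquad\text{for all }v\in S.
\end{equation}

\medskip
\emph{Step 5: Comparing two systems of beams.} Let $(\xi,v,v')\in\mathcal T$. Choose $s\in E_v$, $s'\in E_{v'}$, and $t$ as in \eqref{eq:contact}. Then
$$(s,s',t)\in\Omega_{v'}\qquad\text{and}\qquad(s,s',t+\xi_3)\in\Omega_v.$$
Both sets are open. So there is a ball $J\subset\Omega_{v'}$, independent of $\theta$, $W$, and $R$, such that $J+W^{-1}\xi\subset\Omega_v$ whenever $W_2$ is sufficiently large. We take $W_2$ this large, for all triples, in Step 3. By \eqref{eq:const}, some $y\in J$ satisfies
$$|H(y)-g(v')|+|H(y+W^{-1}\xi)-g(v)|\le C\sqrt\theta.$$
For $x=W(z+y)$ we have $u(x)=v'$, $u(x+\xi)=v$, and
$$F(x+\xi)-F(x)=A\xi+H(y+W^{-1}\xi)-H(y).$$
Since $F$ realizes $u$, the $\|\cdot\|$-norm of the left-hand side lies between $a|(\xi,v-v')|$ and $b|(\xi,v-v')|$. The two norms on $Y$ are equivalent, so the lemma follows by taking $\theta$ small.
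\end{proof}

The function $g$ depends on $n-3$ free variables. We can therefore finish with the classical device of differentiating an embedding (see, e.g., \cite[Chapter 7]{BL}), although the graphs themselves are only three-dimensional.

\begin{theorem}[Linearization]\label{thm:linear}
Assume \eqref{eq:H}. Then there is a linear map $\Lambda:\R^n\to Y$ such that
$$a|p|\le\|\Lambda p\|\le b|p|\qquad\text{for all }p=(\xi,v)\text{ with }|v|\le L\xi_3.$$
\end{theorem}

\begin{proof}
Enumerate the admissible triples with rational coordinates. Apply Lemma~\ref{lem:majority} to the first $j$ of them with $\eta=1/j$, obtaining $A^{(j)}$ and $g_j$. For large $j$ we may normalize so that $g_j(0)=0$. For each rational $v\ne0$, a triple of the form $(t{\bf e}_3,v,0)$ shows that $g_j(v)$ is bounded in $j$. A diagonal argument now gives $A\in\cB$ and a function $g$ on the rational points of $\R^{n-3}$ with
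\begin{equation}\label{eq:sep}
a\,|(\xi,v-v')|\le\|A\xi+g(v)-g(v')\|\le b\,|(\xi,v-v')|
\end{equation}
for all rational admissible triples.

Taking $\xi=t{\bf e}_3$ and letting $t$ decrease to $|v-v'|/L$ shows that $g$ is Lipschitz. It therefore extends continuously to $\R^{n-3}$, and \eqref{eq:sep} then holds whenever $|v-v'|\le L\xi_3$. By Rademacher's theorem, $g$ is differentiable at some point $v_0$. Set
$$\Lambda(\xi,v):=A\xi+Dg(v_0)v.$$
If $|v|\le L\xi_3$, apply \eqref{eq:sep} to $(t\xi,v_0+tv,v_0)$, divide by $t$, and let $t\downarrow0$.
\end{proof}

The \emph{bi-Lipschitz ratio} of a map $f$ is the infimum of $b/a$ over all $0<a\le b$ such that $a|p-q|\le\|f(p)-f(q)\|\le b|p-q|$ on its domain. Some multiple of $f$ is an $\epsilon$-distortion embedding exactly when this ratio is at most $(1+\epsilon)/(1-\epsilon)$.

On the graph of a pattern, $P_3$ has ratio at most $\sqrt{1+L^2}$. The main result of this section shows that removing a single dimension can cost just as much.

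\begin{theorem}\label{thm:sharp}
For every $n\ge4$ and $L>0$ there is an $L$-Lipschitz function $u:Q\to\R^{n-3}$ with the following property. Every map from the graph of $u$ into a normed space of dimension less than $n$ has bi-Lipschitz ratio at least $\sqrt{1+L^2}$.
\end{theorem}

\begin{proof}
Choose a sequence of patterns that is dense, in the uniform norm, among all patterns. Place rescaled copies of them in disjoint open subcubes of $Q$, and let $u$ vanish elsewhere. By the gluing principle, $u$ is $L$-Lipschitz.

Suppose that the graph of $u$ embeds with constants $a,b$ into a space $Y$ with $\dim Y<n$. Restricting and rescaling gives a realization of each pattern in the dense sequence. Taking limits gives \eqref{eq:H}. The map $\Lambda$ of Theorem~\ref{thm:linear} has a unit vector $(\xi,v)$ in its kernel, and after a change of sign we may assume that $\xi_3\ge0$. Put
$$p:=({\bf e}_3,0),\qquad q:=({\bf e}_3+L\xi,\ Lv).$$
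Theorem~\ref{thm:linear} applies to both vectors, since $|Lv|\le L\le L(1+L\xi_3)$. Moreover $\Lambda p=\Lambda q$ and $|q|^2=1+2L\xi_3+L^2$. Hence
$$a\sqrt{1+L^2}\le a|q|\le\|\Lambda q\|=\|\Lambda p\|\le b,$$
as required.
\end{proof}

We will use Theorem~\ref{thm:sharp} in the following form.

\begin{lemma}\label{lem:block}
Let $3\le k\le j$ and $K\ge1$, and let $O\subset\R^k$ be an open cube. There is a $\sqrt{K^2-1}$-Lipschitz function $h:\R^k\to\R^{j+1-k}$, with compact support in $O$, such that every map from the graph of $h|_O$ into a $j$-dimensional normed space has bi-Lipschitz ratio at least $K$.
\end{lemma}

\begin{proof}
If $K=1$, take $h=0$. Otherwise let $L=\sqrt{K^2-1}$, and let $T\subset\R^{j+1}$ be the graph given by Theorem~\ref{thm:sharp} with $n=j+1$. For $p,q\in T$,
$$|(I-P_k)(p-q)|\le|(I-P_3)(p-q)|\le L|P_3(p-q)|\le L|P_k(p-q)|.$$
So $T$ is also the graph of an $L$-Lipschitz function on the compact set $P_kT$. Define this function to be zero outside a sufficiently large ball, and extend it by Kirszbraun's theorem. A dilation of the graph and a translation along $\R^k$ move the ball into $O$.
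\end{proof}

\section{The Proofs of Theorems~\ref{thm:main} and~\ref{thm:lip}}\label{sec:proof}

Set $K_j:=(1+\epsilon_j)/(1-\epsilon_j)$. Both proofs use a sum $h=\sum_{j\ge k}h_j$, where the functions $h_j:\R^k\to\R^{j+1-k}$ are supported in disjoint open cubes $O_j$. The values of $h_j$ occupy the coordinates $k+1,\dots,j+1$. Thus the coordinates discarded by $P_m$ involve only the terms with $j\ge m$.

Suppose that all these terms are $\sqrt{K^2-1}$-Lipschitz. By the gluing principle, so is the discarded part of $h$. For $p,q$ in the graph of $h$ we then have
\begin{equation}\label{eq:proj}
|p-q|^2\le|P_m(p-q)|^2+(K^2-1)|P_k(p-q)|^2\le K^2|P_m(p-q)|^2,
\end{equation}
so $P_m$ has bi-Lipschitz ratio at most $K$ on the graph.

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Choose the cubes $O_j$ inside $[0,1]^k$, and let $h_j$ be given by Lemma~\ref{lem:block} with $K=K_j$. Let $\Gamma$ be the graph of $h$ over $[0,1]^k$. The sequence $K_j$ is nonincreasing, so \eqref{eq:proj} holds with $K=K_m$. This proves the first assertion. The second holds because $\Gamma$ contains the graph of $h_m|_{O_m}$. If $\epsilon_n=0$, then $h_j=0$ for all $j\ge n$, and so $\Gamma\subset\R^n$.
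\end{proof}

Smoothing may lose a little in each lower bound. To recover exact values we use the Poincar\'e--Miranda theorem \cite{Kulpa}. It states that a continuous map $\Phi:[0,1]^r\to\R^r$ has a zero if, for each $i$, we have $\Phi_i\le0$ on the face $t_i=0$ and $\Phi_i\ge0$ on the face $t_i=1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a compact set $T$, let $c_m(T)$ be the infimum of the bi-Lipschitz ratios of maps $T\to\R^m$. When finite, it is attained by the Arzel\`a--Ascoli theorem. The first assertion thus amounts to $c_m(\cM)=K_m$ for $k\le m<n$.

For $k\le j<n$ choose $K_j^+>K_j$ so close to $K_j$ that
$$\frac{K_j^+-1}{K_j^++1}\le\epsilon_j+\eta,\qquad\text{and}\qquad K_j^+<K_{j-1}\ \text{ if }j>k.$$
Put $K_n^+:=1$. Let $h_j$, for $k\le j<n$, be given by Lemma~\ref{lem:block} with $K=K_j^+$.

There is a finite set $X_j\subset O_j$ such that the graph of $h_j|_{X_j}$ has $c_j>K_j$. Otherwise a diagonal argument over a countable dense subset would embed the whole graph of $h_j|_{O_j}$ into $\R^j$ with ratio at most $K_j<K_j^+$. The quantity $c_j$ of a finite set depends continuously on its points. We may therefore replace $h_j$ by a sufficiently close mollification and keep this strict inequality. The new $h_j$ is smooth, is still supported in $O_j$, and has no larger Lipschitz constant.

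The diffeomorphisms of $\R^k$ act transitively on finite subsets of any given size \cite{MV}. Since $\cN$ is infinite, some diffeomorphic image $\cN'\subset\R^k$ of $\cN$ contains $\bigcup_jX_j$. For $t=(t_k,\dots,t_{n-1})\in[0,1]^{n-k}$ define
$$\cM(t):=\Big\{\Big(x,\ \sum_{j=k}^{n-1}t_jh_j(x)\Big):\ x\in\cN'\Big\}\subset\R^n.$$
This is a smooth submanifold diffeomorphic to $\cN$. By \eqref{eq:proj}, $P_m$ has ratio at most $K_m^+$ on $\cM(t)$. The second assertion of the theorem therefore holds for every $t$.

When $t$ is changed to $t'$, the distance between the points over $x$ and $x'$ changes by at most $K_k^+\max_j|t_j-t_j'|\,|x-x'|$. That distance is itself at least $|x-x'|$. Hence
$$\Phi_m(t):=c_m(\cM(t))-K_m$$
is continuous in $t$. If $t_m=0$, then \eqref{eq:proj} gives $c_m(\cM(t))\le K_{m+1}^+<K_m$. If $t_m=1$, then $\cM(t)$ contains the graph of $h_m|_{X_m}$, so $c_m(\cM(t))>K_m$. By the Poincar\'e--Miranda theorem, all the $\Phi_m$ vanish at some $t$. We take $\cM:=\cM(t)$.

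Finally, suppose that $\cN$ is the closed unit ball. Choose all the cubes $O_j$ within distance $\rho<1/K_k^+$ of the origin, and take $\cN'=\cN$. Then $\cM$ lies in the unit ball of $\R^n$ and contains $\partial\cN$, so its diameter is $2$. It differs from $\cN$ only over the ball of radius $\rho$, where its Jacobian lies between $1$ and $(K_k^+)^k$. Its volume is thus within $\eta$ of that of $\cN$ when $\rho$ is small.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGN}
Y.~Bartal, L.-A. Gottlieb, and O.~Neiman.
On the impossibility of dimension reduction for doubling subsets of $\ell_p$.
\emph{SIAM J. Discrete Math.}, 29:1207--1222, 2015.

\bibitem{BL}
Y.~Benyamini and J.~Lindenstrauss.
\emph{Geometric Nonlinear Functional Analysis, Vol.~1}.
American Mathematical Society, 2000.

\bibitem{EW}
A.~Eftekhari and M.~B. Wakin.
New analysis of manifold embeddings and signal recovery from compressive measurements.
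\emph{Appl. Comput. Harmon. Anal.}, 39:67--109, 2015.

\bibitem{Federer}
H.~Federer.
\emph{Geometric Measure Theory}.
Springer, 1969.

\bibitem{GK}
L.-A. Gottlieb and R.~Krauthgamer.
A nonlinear approach to dimension reduction.
\emph{Discrete Comput. Geom.}, 54:291--315, 2015.

\bibitem{IST}
M.~Iwen, B.~Schmidt, and A.~Tavakoli.
Lower bounds on the low-distortion embedding dimension of submanifolds of $\mathbb R^n$.
arXiv:2105.13512, 2021.

\bibitem{IST2}
M.~Iwen, B.~Schmidt, and A.~Tavakoli.
On fast Johnson--Lindenstrauss embeddings of compact submanifolds of $\mathbb R^N$ with boundary.
arXiv:2110.04193, 2021.

\bibitem{Jain}
V.~Jain.
The sharp dimension bound in the Johnson--Lindenstrauss lemma.
arXiv:2608.13782, 2026.

\bibitem{JL}
W.~B. Johnson and J.~Lindenstrauss.
Extensions of Lipschitz mappings into a Hilbert space.
\emph{Contemp. Math.}, 26:189--206, 1984.

\bibitem{Kulpa}
W.~Kulpa.
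The Poincar\'e--Miranda theorem.
\emph{Amer. Math. Monthly}, 104:545--550, 1997.

\bibitem{Laakso}
T.~J. Laakso.
Plane with $A_\infty$-weighted metric not bilipschitz embeddable to $\mathbb R^n$.
\emph{Bull. London Math. Soc.}, 34:667--676, 2002.

\bibitem{LP}
U.~Lang and C.~Plaut.
Bilipschitz embeddings of metric spaces into space forms.
\emph{Geom. Dedicata}, 87:285--307, 2001.

\bibitem{LN}
K.~G. Larsen and J.~Nelson.
Optimality of the Johnson--Lindenstrauss lemma.
In \emph{58th IEEE Symposium on Foundations of Computer Science}, pages 633--638, 2017.

\bibitem{MV}
P.~W. Michor and C.~Vizman.
$n$-transitivity of certain diffeomorphism groups.
\emph{Acta Math. Univ. Comenianae}, 63:221--225, 1994.

\bibitem{OAI}
OpenAI.
A doubling Hilbert subset with no finite-dimensional bi-Lipschitz embedding.
Preprint, \texttt{github.com/openai/math}, September 25, 2026.

\end{thebibliography}

\end{document}
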